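# Merge and Factorize: A Short Proof That Asymmetry Opens a New Embedding Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lin, Xu and Luo (2026) describe attention learning on Markov data as a cycle of focus and dilution. Their main theorem explains how the cycle restarts: a frequency gap of size $\delta$ between two rare tokens creates an instability of order $\delta$ transverse to the rank-one manifold. We give a short, self-contained proof. First, we merge the rare tokens, which changes the loss only at third order. Then we take a best rank-one fit for the resulting convex function of a $2\times3$ matrix. Minimality gives stationarity and tangential stability, and the residual gives the unstable mode. In the setting of the original proof, the critical point becomes exact, no tangential instability remains, and no genericity condition is needed.

## 1 Introduction

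Networks trained from small initialization often gain one direction at a time, pausing near a saddle before each gain (Li et al., 2021; Zhang et al., 2026). Chen et al. (2026) develop this picture for a one-layer Transformer. They identify four stages: condensation, focus, dilution, and the emergence of a new embedding direction.

The last stage is their main technical result, Theorem 3.9. It concerns three tokens, two of which have frequencies differing by $2\delta$. It asserts that, near a degenerate rank-one critical point, there is a point where

- the gradient is $O(\delta^3)$;
- the unstable eigenvalues created from flat tangential directions are $O(\delta^2)$;
- under a nondegeneracy condition, a transverse unstable eigenvalue is $\Theta(\delta)$.

To our knowledge, the original proof is the only earlier one. It uses a Lyapunov–Schmidt reduction, computes the third derivatives of the loss block by block, and verifies two cancellations among them.

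We instead choose the point as a constrained minimizer. The first two assertions then follow from the necessary conditions for a minimum. The third follows because the matrix of target logits has rank two.

**Our contributions.**

1. We prove the theorem with no kernel basis, implicit function theorem or computation of third derivatives. The whole proof is Appendix B.
2. We sharpen all three assertions and find the entire unstable eigenspace. We also bound the error from treating attention as saturated, which the original proof neglects.
3. As separate complements, we treat a fixed attention amplitude and derive the three earlier stages from one expansion.

## 2 Preliminaries

### 2.1 Basic notations

The $i$-th row of a matrix $X$ is $X_i$. Norms and inner products are Euclidean or Frobenius. For a probability vector $r$, the matrix $\operatorname{Var}(r)$ is the covariance of a one-hot draw from $r$. The cross-entropy of a logit row $z$ against a probability row $r$ is
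$$\ell(r,z)=\log\sum_j e^{z_j}-rz^\top .$$
It is affine in $r$ and Lipschitz in $z$. Its $z$-gradient is $\operatorname{softmax}(z)-r$ and its $z$-Hessian is $\operatorname{Var}(\operatorname{softmax}(z))$. We write $A\asymp B$ for $A=\Theta(B)$.

### 2.2 Markov data and one-layer Transformer

We use the population model of Chen et al. (2026). The chain has stationary distribution $\pi\in\mathbb R^d$ and transition matrix $P=\lambda I+(1-\lambda)\mathbf 1\pi^\top$, where $0<\lambda<1$. The parameters are
$$\theta=(W_0,W_1,W_Q,W_K)\in\mathbb R^{d\times m}\times\mathbb R^{m\times d}\times\mathbb R^{m\times m}\times\mathbb R^{m\times m},\qquad m\ge2 .$$
With $M=W_0W_1$ and $\Phi=W_0W_QW_K^\top W_0^\top$, the attention matrix and the loss are
$$\mathbb A_{ij}=\frac{\pi_je^{\Phi_{ij}}}{\sum_k\pi_ke^{\Phi_{ik}}},\qquad \mathcal L=\sum_i\pi_i\,\ell(P_i,\mathbb A_iM). \tag{1}$$
Training follows $\dot\theta=-\nabla\mathcal L$, so unstable modes correspond to positive eigenvalues of $J=-\nabla^2\mathcal L$.

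Fix unit vectors $\alpha,\tilde\alpha\in\mathbb R^m$. The *rank-one manifold* is the linear space
$$\mathcal W=\{(\gamma\alpha^\top,\ \alpha\beta^\top,\ \lambda_Q\alpha\tilde\alpha^\top,\ \lambda_K\alpha\tilde\alpha^\top):\ \gamma,\beta\in\mathbb R^d,\ \lambda_Q,\lambda_K\in\mathbb R\}.$$
On it, $M=\gamma\beta^\top$ and $\Phi=\eta\gamma\gamma^\top$, where $\eta=\lambda_Q\lambda_K$ is the attention amplitude. The *new embedding directions* form the space
$$\mathcal N=\{(\Delta_0,\Delta_1,0,0):\ \Delta_0\alpha=0,\ \alpha^\top\Delta_1=0\}\subset\mathcal W^\perp .$$

Except in Proposition 3.5, we take $d=3$ and
$$\pi=(p,\ \tfrac q2+\delta,\ \tfrac q2-\delta)^\top,\qquad \tfrac13<p<1,\quad q=1-p .$$
Put $s=(0,1,-1)^\top$, $a=(0,\pi_2,\pi_3)/q$, $u_2=(1-\lambda)p$ and $u_1=u_2+\lambda$. Then
$$P_1=u_1e_1^\top+(1-u_1)a,\qquad \bar P:=\frac{\pi_2P_2+\pi_3P_3}{q}=u_2e_1^\top+(1-u_2)a. \tag{2}$$

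### 2.3 The degenerate critical point

For $g\in\mathbb R^2$, $\beta\in\mathbb R^3$ and $\eta>0$, let $\theta[g,\beta]$ be the point of $\mathcal W$ with $\gamma=(g_1,g_2,g_2)^\top$ and $\lambda_Q=\lambda_K=\sqrt\eta$. The degenerate point of Chen et al. is $\theta_*=\theta[g^*,\beta^*]$, where
$$\beta^*=b\,(e_1-\tfrac13\mathbf 1),\qquad g_i^*=\frac{z_i}{b},\qquad z_i=\log\frac{2u_i}{1-u_i}.$$
These values make the rows of $g^*\beta^{*\top}$ logits for $P_1$ and $\bar P$ at $\delta=0$. Chen et al. fix the scale $b$ by $\|\gamma\|=\|\beta\|$; we allow any $b>0$.

We always have $g_1^*>\max(0,g_2^*)$. Their construction also requires $g_2^*<0$, that is, $u_2<1/3$. With these signs, attention between the groups $\{1\}$ and $\{2,3\}$ vanishes as $\eta\to\infty$. Their Appendix D computes all derivatives with this attention set to zero, so it concerns the following loss.

**Definition 2.1 (Saturated loss).** The matrix $\mathbb A^{\rm sat}$ is obtained by restricting the softmax in row $i$ of $\mathbb A$ to the group containing $i$. The loss $\mathcal L^{\rm sat}$ is (1) with $\mathbb A^{\rm sat}$ in place of $\mathbb A$, and $J^{\rm sat}=-\nabla^2\mathcal L^{\rm sat}$.

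We prove the theorem for both $\mathcal L^{\rm sat}$ and $\mathcal L$.

## 3 Theoretical results

### 3.1 Idea: merge the rare tokens, then minimize

If tokens 2 and 3 produced the same logits, the loss would be the convex function
$$K(Z)=p\,\ell(P_1,Z_1)+q\,\ell(\bar P,Z_2),\qquad Z\in\mathbb R^{2\times3}.$$
Under saturation, their logits differ only if their queries, keys and values all differ. The difference is therefore cubic in the gap $s^\top W_0$ between their embeddings. Where this gap is zero, merging affects neither the gradient nor the Hessian.

**Lemma 3.1 (Merging).** *Let $E(\theta)\in\mathbb R^{2\times m}$ have rows $e_1^\top W_0$ and $\mathbb A_2^{\rm sat}W_0$. On bounded sets of parameters,*
$$\mathcal L^{\rm sat}(\theta)=K(EW_1)+O(\|s^\top W_0\|^3).$$

On $\mathcal W$, the matrix $EW_1$ has rank at most one. This leads to a rank-constrained minimization.

**Lemma 3.2 (Best rank-one fit).** *For small $\delta$ there is $(g,\beta)=(g^*,\beta^*)+O(\delta)$ such that $g\beta^\top$ locally minimizes $K$ among matrices of rank at most one. The residual $R=\nabla K(g\beta^\top)$ satisfies $\|R\|\asymp|\delta|$.*

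### 3.2 Emergence of a new direction

**Theorem 3.3 (Asymmetry opens a new direction).** *Let $\delta\neq0$ be small and set $\theta(\delta)=\theta[g,\beta]$, with $(g,\beta)$ from Lemma 3.2. Then $\|\theta(\delta)-\theta_*\|=O(|\delta|)$, and there is $\sigma\asymp|\delta|$ such that the following hold at $\theta(\delta)$. Neither $\sigma$ nor the implied constants depend on $\eta$.*

***(a) Saturated attention.** For every $\eta>0$, we have $\nabla\mathcal L^{\rm sat}=0$. Moreover:*

1. *$J^{\rm sat}$ is negative semidefinite on $\mathcal N^\perp$, and in particular on $\mathcal W$.*
2. *The only positive eigenvalue of $J^{\rm sat}$ is $\sigma$. Its eigenspace is $\{(x\nu^\top,\nu y^\top,0,0):\nu\perp\alpha\}\subset\mathcal N$, for some unit vectors $x\perp\gamma$ and $y\perp\beta$.*

***(b) Full softmax attention.** Let $g_2^*<0$, as in Section 2.3. There is a constant $C$ such that $\|\nabla\mathcal L\|=O(|\delta|^3)$ for every $\eta\ge C\log(1/|\delta|)$. For these $\eta$:*

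1. *$J$ preserves $\mathcal W$, and its positive eigenvalues there are $O(|\delta|^3)$.*
2. *$J$ has $m-1$ eigenvalues equal to $\sigma+O(|\delta|^3)$, with eigenvectors in $\mathcal W^\perp$. Every other positive eigenvalue is $O(|\delta|^3)$.*

Part (a) is Theorem 3.9 of Chen et al. in the setting of their proof, with both $O(\delta^3)$ and $O(\delta^2)$ replaced by zero and the nondegeneracy condition removed. Part (b) gives all three of their assertions for the unmodified loss and quantifies their requirement that $\eta$ be large. Since $x\perp\gamma$ and $\nu\perp\alpha$, each unstable direction in (a) raises the rank of $W_0$ to two.

### 3.3 Complements

The next two results are not used in the proof of Theorem 3.3. The first keeps $\eta$ fixed in the unmodified loss as $\delta\to0$. Attention between the groups can then no longer be neglected, and the original computations do not apply. Put
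$$v=u_2(1-u_2),\qquad S=u_2z_1^2+(1-u_2)z_2^2-\lambda^2/v .$$

**Proposition 3.4 (Fixed amplitude).** *Let $g_2^*<0$ and $S\ne0$, and fix a large $\eta$. For small $\delta$, the loss $\mathcal L$ has exact critical points $\hat\theta(\delta)\in\mathcal W$ depending smoothly on $\delta$, with $\|\hat\theta(0)-\theta_*\|\to0$ as $\eta\to\infty$. Along this curve:*

1. *The zero eigenvalues of $J|_{\mathcal W}$ remain exactly zero. The others are all negative if $S>0$, and exactly one is positive if $S<0$.*
2. *If $v(z_1-z_2)\neq\lambda$, then $J|_{\mathcal W^\perp}$ has a positive eigenvalue $\Theta(|\delta|)$.*

For $\lambda=0.8$ and $p=0.75$ we get $S\approx-2.1$. The symmetric point is then already unstable at every large finite $\eta$. Its neutral stability, asserted in Proposition 3.8 of Chen et al., must therefore be read in the saturated limit.

For the earlier stages, let $d\ge2$ and $\pi_1>\pi_2=\dots=\pi_d$. Write $\hat\pi$ and $\hat\omega$ for the unit vectors along $\pi$ and $\omega=\pi-\mathbf 1/d$. Let $\theta_c\in\mathcal W$ have $\lambda_Q=\lambda_K=0$, $\gamma^c=\kappa_1\hat\pi$ and $\beta^c=\kappa_1\hat\omega$, where $\kappa_1>0$ solves
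$$(\pi^\top\gamma^c)(\beta^c_1-\beta^c_2)=\log(\pi_1/\pi_2).$$

**Proposition 3.5 (Earlier stages; Theorems 3.2, 3.5 and 3.7 of Chen et al.).** *In items 1 and 2, start the flow at displacement $\varepsilon\xi$ from the stated critical point, with $\xi$ generic. Let $\varepsilon\to0$ and $t\to\infty$ with $\varepsilon e^{\rho t}\to0$, where $\rho$ is the top eigenvalue of $J$ there.*

1. *(Condensation.) From the origin, $W_0/\|W_0\|\to\hat\pi\alpha^\top$ and $W_1/\|W_1\|\to\alpha\hat\omega^\top$ for some unit vector $\alpha$.*
2. *(Focus.) From $\theta_c$, both $W_Q/\|W_Q\|$ and $W_K/\|W_K\|$ tend to $\alpha\tilde\alpha^\top$ for some unit vector $\tilde\alpha$. Along this ray, $\Phi\propto\pi\pi^\top$, and $\mathbb A_i\to e_1^\top$ as $\eta\to\infty$.*
3. *(Dilution.) Linearize the flow on $\mathcal W\cap\{\lambda_Q=\lambda_K\}$ at $\theta_c$ in the variables $(\gamma,\beta,\eta)$. Starting from $(\gamma^c,\beta^c,\eta_0)$,*
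$$(1-\pi_1)\gamma_1(t)-(d-1)\pi_1\gamma_2(t)=\frac{3\eta_0}{2(\gamma^c_1-\gamma^c_2)}\,(e^{2\rho t}-1),$$
*with $\rho>0$ as in item 2.*

## 4 Conclusion

To second order, the saturated Transformer at its degenerate point is a two-token matrix factorization. For symmetric data the target logits have rank one and are fitted exactly. Asymmetry moves them a distance $\Theta(|\delta|)$ from the rank-one matrices, and this distance sets the growth rate of the new direction.

## Limitation

Like the original theorem, Theorem 3.3 is local and concerns three tokens and the population loss. It does not show that a trajectory from small initialization reaches $\theta(\delta)$. The complementary Proposition 3.4 makes no claim when $S=0$.

## A Related Works

**Multi-stage dynamics of attention.** The model, the invariant manifold, the degenerate point and the statements reproved here are due to Chen et al. (2026). So is the observation that $\partial\mathcal L/\partial M$ drives the transverse mode. Their condensation theorem comes from Chen and Luo (2025). No lemma of either paper is assumed below.

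**Low-rank factorization.** A nonzero residual gradient at a rank-deficient factorization gives negative curvature. This idea is classical; see Baldi and Hornik (1989), Burer and Monteiro (2005) and Bach et al. (2008). Li et al. (2021) use it to describe escape from rank-constrained minimizers, and they prove a general result on alignment near a saddle. Yang et al. (2018) use the rank of a log-probability matrix as an obstruction to fitting it. The step specific to our proof is Lemma 3.1, which makes these ideas applicable to attention.

**Critical points inherited from smaller models.** Fukumizu and Amari (2000) show how minima of a narrow network become critical points of a wider one. Zhang et al. (2026) study such saddles across architectures. Our construction is in the same spirit, but it also merges input tokens.

## B Theoretical details in Sec. 3.1 and 3.2

### B.1 Proof of Lemma 3.1

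Put $w=s^\top W_0$. For $i=2,3$ we have $\mathbb A_i^{\rm sat}=(0,r_i,1-r_i)$, where
$$\log\frac{r_i}{1-r_i}=\log\frac{\pi_2}{\pi_3}+\Phi_is .$$
The logistic function is 1-Lipschitz, so $|r_2-r_3|\le|s^\top\Phi s|=|wW_QW_K^\top w^\top|$. Hence
$$(\mathbb A_2^{\rm sat}-\mathbb A_3^{\rm sat})M=(r_2-r_3)\,wW_1=O(\|w\|^3).$$
Replacing $\mathbb A_3^{\rm sat}$ by $\mathbb A_2^{\rm sat}$ therefore changes the loss by $O(\|w\|^3)$. Since $\ell$ is affine in its first argument, the result is $K(EW_1)$. ∎

### B.2 Proof of Lemma 3.2

Subtracting from each row its mean preserves $K$ and does not increase rank. So it suffices to work in the space $V$ of $2\times3$ matrices with zero row sums, which also contains every gradient of $K$.

Let $\mathcal B$ be the closed unit ball of $V$ around $Z^*=g^*\beta^{*\top}$. Let $Z^\delta\in V$ have as rows the centered logarithms of $P_1$ and $\bar P$. Then $\nabla K(Z^\delta)=0$ and $Z^\delta=Z^*+O(\delta)$. The Hessian of $K$ is positive definite on $V$ and does not depend on $\delta$. Hence, uniformly for $Y\in\mathcal B$ and small $\delta$,
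$$K(Y)-K(Z^\delta)\asymp\|Y-Z^\delta\|^2,\qquad \|\nabla K(Y)\|\asymp\|Y-Z^\delta\|. \tag{3}$$

**Step 1: existence and upper bound.** Let $Y$ minimize $K$ over the compact set of matrices in $\mathcal B$ of rank at most one. Since $K(Y)\le K(Z^*)$, (3) gives $\|Y-Z^\delta\|=O(|\delta|)$. Thus $Y=Z^*+O(\delta)$ is interior to $\mathcal B$, and it is a local minimizer as required. It factors as $Y=g\beta^\top$ with
$$g=\frac{Y\beta^*}{\|\beta^*\|^2}=g^*+O(\delta),\qquad \beta=\frac{Y^\top g}{\|g\|^2}=\beta^*+O(\delta).$$

**Step 2: lower bound.** By (2), both $P_1$ and $\bar P$ weight tokens 2 and 3 in the ratio $\pi_2:\pi_3$. So both entries of $Z^\delta s$ equal $\log(\pi_2/\pi_3)$. The row $(-g_2,g_1)$ annihilates $Y$, which gives
$$(-g_2,g_1)\,(Z^\delta-Y)\,s=(g_1-g_2)\log(\pi_2/\pi_3).$$
As $g_1^*\neq g_2^*$, the right side has size $\Theta(|\delta|)$. Therefore $\|Y-Z^\delta\|\asymp|\delta|$, and (3) gives $\|R\|\asymp|\delta|$. ∎

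### B.3 Proof of Theorem 3.3(a)

**Step 1: one expansion.** Write $\theta=\theta(\delta)+\Delta$ with $\Delta=(\Delta_0,\Delta_1,\Delta_Q,\Delta_K)$. Put $\Pi=I-\alpha\alpha^\top$, so that $W_0\Pi W_1=\Delta_0\Pi\Delta_1$. Let $B$ be the $2\times3$ matrix with rows $e_1^\top$ and $a$.

At $\theta(\delta)$ we have $\Phi s=0$, and so $\mathbb A_2^{\rm sat}=a$. Hence $E=(B+O(\|\Delta\|))W_0$, and
$$EW_1=(E\alpha)(\alpha^\top W_1)+B\Delta_0\Pi\Delta_1+O(\|\Delta\|^3).$$
The first term has rank at most one and equals $g\beta^\top$ at $\Delta=0$. Define
$$T(\theta)=K\big((E\alpha)(\alpha^\top W_1)\big),\qquad G=B^\top R .$$
Since $s^\top W_0=s^\top\Delta_0$, Lemma 3.1 yields
$$\mathcal L^{\rm sat}(\theta)=T(\theta)+\langle G,\Delta_0\Pi\Delta_1\rangle+O(\|\Delta\|^3). \tag{4}$$
The remainder may depend on $\eta$, but it contributes nothing to the gradient or Hessian at $\Delta=0$.

**Step 2: stationarity and tangential stability.** By Lemma 3.2, $T$ has a local minimum at $\theta(\delta)$. So $\nabla T=0$ and $\nabla^2T\succeq0$ there, and (4) gives $\nabla\mathcal L^{\rm sat}=0$.

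For $\Delta\in\mathcal N$ we have $W_0\alpha=(g_1,g_2,g_2)^\top$, hence $E\alpha=g$, and also $\alpha^\top W_1=\beta^\top$. Thus $T$ is constant on $\theta(\delta)+\mathcal N$. Being positive semidefinite, $\nabla^2T$ annihilates $\mathcal N$.

The second term of (4) depends only on $(\Delta_0\Pi,\Pi\Delta_1,0,0)$, the orthogonal projection of $\Delta$ onto $\mathcal N$. So $J^{\rm sat}$ is block diagonal for $\mathcal N^\perp\oplus\mathcal N$. Its first block is $-\nabla^2T\preceq0$, which proves item 1.

**Step 3: the unstable mode.** By (4), the block on $\mathcal N$ is
$$(\Delta_0,\Delta_1)\longmapsto-(G\Delta_1^\top,\ \Delta_0^\top G). \tag{5}$$
Stationarity of $K(g\beta^\top)$ in $\beta$ and in $g$ gives $g^\top R=0$ and $R\beta=0$. As $R\ne0$ has only two rows, it has rank one. Write $G=-\sigma xy^\top$ with $\sigma>0$ and unit vectors $x,y$. Then $y\perp\beta$, and $x\perp\gamma$ because $B\gamma=g$.

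The rows of $B$ are orthogonal, with norms in $[1/\sqrt2,1]$. Hence $\sigma=\|B^\top R\|\asymp\|R\|\asymp|\delta|$.

For $\nu\perp\alpha$, the map (5) multiplies $(x\nu^\top,\pm\nu y^\top)$ by $\pm\sigma$. A vector of $\mathcal N$ orthogonal to all of these has $\Delta_0^\top x=\Delta_1y=0$, so it is sent to zero. This proves item 2. ∎

### B.4 Proof of Theorem 3.3(b)

**Step 1: the saturation error.** Put $t_{ij}=e^{\Phi_{ij}-\Phi_{ii}}$, so that $t_{ii}=1$ and $\mathbb A_{ij}=\pi_jt_{ij}/\sum_k\pi_kt_{ik}$. Then $\mathcal L$ is a smooth function of $(M,t,\delta)$ for $t_{ij}\ge0$. Setting the four cross-group entries $t_{12},t_{13},t_{21},t_{31}$ to zero gives $\mathcal L^{\rm sat}$. By the fundamental theorem of calculus,
$$\mathcal L-\mathcal L^{\rm sat}=\sum_{\text{cross-group }(i,j)}t_{ij}\,\Psi_{ij}(M,t,\delta)$$
for smooth functions $\Psi_{ij}$ that do not involve $\eta$.

At $\theta(\delta)$, the matrix $M$ is bounded and $t_{23}=t_{32}=1$. Since $g_1^*>0>g_2^*$, each cross-group entry satisfies
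$$t_{ij}=e^{\eta\gamma_i(\gamma_j-\gamma_i)}\le e^{-2c\eta}$$
for a fixed $c>0$. For $\eta\ge1$, the first and second $\theta$-derivatives of $M$ and $\Phi$ are $O(\eta)$. The chain rule gives
$$\|\nabla\mathcal L-\nabla\mathcal L^{\rm sat}\|+\|J-J^{\rm sat}\|=O(\eta^2e^{-2c\eta})=O(e^{-c\eta}).$$
This is $O(|\delta|^3)$ when $\eta\ge(3/c)\log(1/|\delta|)$.

By Weyl's inequality, the ordered eigenvalues of two symmetric matrices differ by at most the norm of their difference. The gradient bound and the eigenvalue estimates now follow from (a), as does the upper bound $O(|\delta|^3)$ for $J$ on $\mathcal W$.

**Step 2: transversality.** A direction $\Delta\in\mathcal W^\perp$ satisfies
$$\Delta_0\alpha=0,\qquad\alpha^\top\Delta_1=0,\qquad\alpha^\top\Delta_Q\tilde\alpha=\alpha^\top\Delta_K\tilde\alpha=0 .$$
At any point of $\mathcal W$, it therefore leaves $M$ and $\Phi$ unchanged to first order. So $\nabla\mathcal L$ maps $\mathcal W$ into $\mathcal W$, and the symmetric operator $J$ preserves both $\mathcal W$ and $\mathcal W^\perp$. By Step 1, the eigenvalues near $\sigma$ do not occur on $\mathcal W$. Their eigenvectors thus lie in $\mathcal W^\perp$. ∎

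## C Theoretical details in Sec. 3.3

### C.1 Proof of Proposition 3.4

**Step 1: logits as coordinates.** On $\mathcal W$, token $i$ has logits $\mu_i\beta^\top$, where $\mu=\mathbb A\gamma$. At $\delta=0$, the map $\gamma\mapsto\mu$ preserves the plane $\gamma_2=\gamma_3$. On that plane, near $\gamma^*=(g_1^*,g_2^*,g_2^*)^\top$, it tends to the identity in $C^1$ as $\eta\to\infty$, because the cross-group weights decay exponentially. For large $\eta$, some $\hat\gamma=\gamma^*+o(1)$ in the plane is therefore mapped to $\gamma^*$, with invertible derivative along the plane. Let $\hat\theta(0)$ be $\theta_*$ with $\hat\gamma$ in place of $\gamma^*$.

In the remaining direction $s$, the key and value contributions of tokens 2 and 3 cancel. The query contribution is
$$\partial_s\mu=\eta\,\big(\hat\gamma^\top\operatorname{Var}(\mathbb A_2)\hat\gamma\big)\,s\neq0 .$$
So $\gamma\mapsto\mu$ is a local diffeomorphism at $\hat\gamma$, and it remains one for small $\delta$.

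Write $\beta=b(e_1+ys)+b'\mathbf 1$ with scalars $b,b',y$, and put $\zeta=b\mu$. Then $(\zeta,y,b,b',\lambda_Q,\lambda_K)$ are local coordinates on $\mathcal W$, smooth in $\delta$. In them the loss is
$$f(\zeta,y,\delta)=\sum_i\pi_i\Big[\log\big(e^{\zeta_i}+2\cosh(y\zeta_i)\big)-\zeta_iP_{i1}-y\zeta_i\big(\lambda s_i+2(1-\lambda)\delta\big)\Big].$$

**Step 2: tangential directions.** Put $\bar z=u_2z_1+(1-u_2)z_2$, and note that $p(1-u_1)=qu_2$. At $\zeta=(z_1,z_2,z_2)$ and $y=\delta=0$, we have $\nabla_{\zeta,y}f=0$ and
$$f_{\zeta\zeta}=\operatorname{diag}\big(pu_1(1-u_1),\tfrac{qv}2,\tfrac{qv}2\big),\qquad f_{\zeta y}=-\tfrac{\lambda q}2s,$$
$$f_{yy}=q\big(u_2z_1^2+(1-u_2)z_2^2\big),\qquad f_{\zeta\delta}=0,\qquad f_{y\delta}=-2\bar z .$$
The block $f_{\zeta\zeta}$ is positive definite, and its Schur complement is $qS\ne0$. Hold the other four coordinates fixed. The implicit function theorem gives a smooth curve of critical points with $y'(0)=2\bar z/(qS)$.

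These points are critical in the full space by Step 2 of B.4. The inertia of a Hessian at a critical point does not depend on coordinates, which proves item 1.

**Step 3: transverse directions.** With $M=\gamma\beta^\top$ fixed, $\Phi$ affects the loss only through $\mu$. Hence $f_\zeta=0$ gives $\partial\mathcal L/\partial\Phi=0$. The first variations of $M$ and $\Phi$ vanish along $\mathcal W^\perp$. So $J|_{\mathcal W^\perp}$ vanishes on the query and key components and is otherwise given by (5), now with
$$G=\frac{\partial\mathcal L}{\partial M}=\sum_i\pi_i\mathbb A_i^\top(\mathbb P_i-P_i),\qquad\mathbb P_i=\operatorname{softmax}(\mathbb A_iM).$$
Its top eigenvalue is the largest singular value of $G$.

At $\delta=0$ we have $\mathbb P_1=P_1$, $\mathbb P_2=\mathbb P_3=\bar P$ and $\mathbb A_2=\mathbb A_3$, so $G=0$. Thus $G=O(\delta)$. On the other hand,
$$\mathbf 1^\top Gs=\sum_i\pi_i(1-\mathbb P_{i1})\tanh(y\zeta_i)-2\delta .$$
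The derivative of this expression at $\delta=0$ is
$$q\bar z\,y'(0)-2=\frac2S\Big(\frac{\lambda^2}{v}-v(z_1-z_2)^2\Big),$$
which is nonzero under the hypothesis of item 2. Hence $\|G\|\asymp|\delta|$. ∎

### C.2 Proof of Proposition 3.5

**Step 1: alignment.** Let $\Delta(t)$ be the displacement from a critical point where $J$ has top eigenvalue $\rho>0$. Since $J$ is symmetric, $r=\|\Delta\|$ satisfies $\dot r\le\rho r+O(r^2)$. So $r=O(\varepsilon e^{\rho t})$ while $\varepsilon e^{\rho t}$ is small. Variation of constants gives
$$\Delta(t)=\varepsilon e^{Jt}\xi+O(\varepsilon^2e^{2\rho t}).$$
Thus $\Delta(t)/(\varepsilon e^{\rho t})$ tends to the projection of $\xi$ onto the top eigenspace, which is generically nonzero. For the alignment claims it remains to identify that eigenspace.

**Step 2: one expansion.** Let $\Sigma=\operatorname{Var}(\pi)$. From $\mathbb A_i=\pi^\top+\Phi_i\Sigma+O(\|\Phi\|^2)$ and $\pi^\top P=\pi^\top$, we obtain
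$$\mathcal L=\ell(\pi^\top,\pi^\top M)-\langle H(M),\Phi\rangle+O(\|\Phi\|^2), \tag{6}$$
where $H(M)=\operatorname{diag}(\pi)\big(P-\mathbf 1\operatorname{softmax}(\pi^\top M)\big)M^\top\Sigma$.

Put $h(\gamma,\beta)=\gamma^\top H(\gamma\beta^\top)\gamma$. Suppose that $\operatorname{softmax}(\pi^\top\gamma\beta^\top)=\pi^\top$ and that $\gamma,\beta$ are constant on $\{2,\dots,d\}$. Then $H=\lambda\Sigma\beta\gamma^\top\Sigma$, and
$$h=\lambda\pi_1^2(1-\pi_1)^2(\gamma_1-\gamma_2)^3(\beta_1-\beta_2). \tag{7}$$

**Step 3: condensation.** At the origin, (6) reads $\mathcal L=\log d-\pi^\top W_0W_1\omega+O(\|\theta\|^4)$. The top eigenspace is $\{(\hat\pi\nu^\top,\nu\hat\omega^\top,0,0):\nu\in\mathbb R^m\}$, with eigenvalue $\|\pi\|\|\omega\|$. This proves item 1.

**Step 4: focus.** The first term of (6) depends only on $(W_0,W_1)$ and is minimal at $\theta_c$. Up to cubic terms, the rest is $-\rho\,\alpha^\top W_QW_K^\top\alpha$, where $\rho=h(\gamma^c,\beta^c)>0$ by (7). So $\theta_c$ is critical, with top eigenvalue $\rho$ and top eigenspace $\{(0,0,\alpha\nu^\top,\alpha\nu^\top):\nu\in\mathbb R^m\}$.

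Along this ray, $\Phi=\eta\kappa_1^2\hat\pi\hat\pi^\top$. Each row has its unique maximum in column 1, which proves item 2.

**Step 5: dilution.** On $\mathcal W$, (6) becomes
$$\mathcal L=\ell\big(\pi^\top,(\pi^\top\gamma)\beta^\top\big)-\eta\,h(\gamma,\beta)+O(\eta^2).$$
With $\lambda_Q=\lambda_K$, the flow satisfies $\dot\gamma=-\nabla_\gamma\mathcal L$ and $\dot\eta=-2\eta\,\partial_\eta\mathcal L$. Symmetry preserves $\gamma_2=\dots=\gamma_d$, so the contrast in item 3 is $w^\top\gamma$, where $w=e_1-\pi_1\mathbf 1$.

Since $\pi^\top w=0$, moving $\gamma$ along $w$ leaves the first term of the loss unchanged and keeps (7) valid. As $w_1-w_2=1$, the linearized equations are
$$\dot\eta=2\rho\eta,\qquad w^\top\dot\gamma=\frac{3\rho\,\eta}{\gamma_1^c-\gamma_2^c}.$$
Integrating from $w^\top\gamma^c=0$ gives item 3. ∎
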